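# How much can projections save in the extended cutting plane method? Sharp exponents for an ellipsoidal constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far repeated projections can reduce the number of cuts in the projected extended cutting plane (PECP) method of Westerlund, Eronen and Mäkelä. The problems considered have one nonlinear constraint, an ellipsoid in $n$ variables with a fixed bound $\kappa>1$ on the condition number. We count the cuts generated at MILP points lying between the $R$-fold and $2R$-fold enlargements of the ellipsoid. Let $P$ be the number of allowed projections and $\delta=\max\{2^{-P},1/R\}$. For $\kappa<2$ the logarithm of the worst-case count is of order $n\delta^{2\sigma}$ with an explicit exponent $\sigma$, up to a factor $\ln(2/\delta)$ and an additive term $\ln^2(2/\delta)$. For $\kappa>2$ the worst-case count is at least exponential in $n$, whatever $P$ and $R$ are. Damping the projections can raise the exponent arbitrarily close to $2/(\kappa+1)$, and no further. If all intermediate cuts are also kept, the sharp limit is $2/(2+\log_2\kappa)$ when $\kappa$ is a power of two. Supporting hyperplanes correspond to the exponent $1$.

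**Keywords:** mixed-integer nonlinear programming; projected cutting planes; lower bounds; spherical codes

## 1. Introduction

The cutting plane method of Kelley [1] was carried over to convex mixed integer nonlinear programming (MINLP) in [2]. The resulting extended cutting plane (ECP) method solves a sequence of mixed integer linear (MILP) relaxations and linearizes a violated constraint at each solution. The supporting hyperplane method [3] and its mixed integer extension, ESH [4], linearize at a boundary point found by a line search. In [5] it was shown that this amounts to applying Kelley's method to a gauge function.

Westerlund, Eronen and Mäkelä [6], following Pörn [7], studied a third choice, which needs no interior point. Their PECP algorithm moves the MILP solution by at most $P$ subgradient projections [8,9] before linearizing. They proved finite termination for a positive feasibility tolerance, and in their small example five projections reduce the number of cuts from 16 to 4. Their results have motivated further ways of moving the linearization point [10]. The convergence proof, however, does not distinguish between different values of $P$.

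Neither do the complexity bounds that we know of. A packing argument gives an upper bound exponential in the dimension [11], and Nemirovski's example [12, Section 3.3.2] shows that Kelley's method can be exponentially slow. In [13] a binary problem with one ball constraint was given that needs $2^n$ cuts however they are chosen, unless new variables are introduced (see also [14]). The infeasible points of that problem lie very close to the ball. PECP, on the other hand, only projects when the violation is large. The natural question is therefore how many cuts are spent on points far from the feasible region.

In this paper we answer this question for a single ellipsoidal constraint with bounded condition number. Let the MILP points lie at a distance of order $R$, measured in the norm of the ellipsoid. Standard cuts then need $e^{\Theta(n)}$ iterations in the worst case, however large $R$ is. We show that for $\kappa<2$ and a suitable polynomial $R$, logarithmically many projections reduce this to $n^{O(\ln n)}$. For $\kappa>2$ no number of the original projections removes the exponential growth. We then find the sharp limits of two remedies: damping the steps, and additionally keeping every intermediate cut. For $R=\sqrt n$ both can still need $\exp(n^{\Omega(1)})$ cuts where ESH needs polynomially many.

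Several of our tools are classical. Following a gradient method through a probability distribution on the spectrum goes back to Akaike [15], and the drift of the iterates towards the smallest eigenvalue is well known [16]. Convergence rates of scaled Polyak steps, with quadratic worst cases, are analysed in [17]. Here a different quantity is decisive, namely the inner product of the projected point with the starting point. We determine its worst case, and convert it to a cut count by the arguments of Welch [18] and Sidelnikov [19] and by Hoeffding's inequality [20].

The problem and the algorithms are described in the next two sections. Upper bounds are proved in Section 4, and matching examples are constructed in Section 5.

## 2. The MINLP problem

We consider problems of the form

$$
\min\ \mathbf c^Tx\quad\text{subject to}\quad x\in L\cap Y,\qquad g(x)=x^TQx-1\le 0. \tag{1}
$$

Here $L$ is a polytope and $Y$ imposes integrality on some variables. The matrix $Q$ is positive semidefinite of rank $n$, and its nonzero eigenvalues lie in $[1,\kappa]$, where $\kappa>1$. The total number of variables is arbitrary. Translations and uniform scalings do not affect the algorithms, so only the ratio of the eigenvalue bounds matters.

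Write $\|x\|_Q=(x^TQx)^{1/2}$. For $R\ge2$ we count the cuts generated from MILP points in the shell

$$
S_R=\{x\mid R\le\|x\|_Q\le 2R\}.
$$

Larger regions can be covered by several shells. In our examples every infeasible MILP point lies in $S_R$, so there the count is the total number of cuts.

## 3. Standard, supporting and projected cuts

Linearizing $g$ at $y$ gives the cut

$$
l(x',y)=2y^TQx'-y^TQy-1\le0 \tag{2}
$$

in the variable $x'$. For an MILP point $x$, ECP takes $y=x$. ESH, with the centre as interior point, takes $y=x/\|x\|_Q$.

### 3.1. The PECP algorithm and two modifications

We use the projection limit $\varepsilon_P=1$, as in the computations of [6], and a feasibility tolerance $0<\varepsilon_g<1$. The direction matrix of [6] is taken to be $\mathbf D=\omega^{-1}I$ with $0<\omega\le1$. The value $\omega=1$ gives the ordinary projections, and smaller values damp them.

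From an MILP point $x$ with $g(x)>\varepsilon_g$, the algorithm computes

$$
y_0=x,\qquad y_{j+1}=y_j-\omega\,\frac{g(y_j)}{\|\nabla g(y_j)\|_2^2}\,\nabla g(y_j). \tag{3}
$$

It stops at the first index $p$ for which

$$
p=P,\qquad\text{or}\qquad g(y_p)\le1,\qquad\text{or}\qquad l(x,y_{p+1})\le\varepsilon_g , \tag{4}
$$

and adds the cut at $y_p$. The value $P=0$ gives ECP. The *all-cuts variant* adds the cuts at all of $y_0,\dots,y_p$. Cuts are never removed.

Let $N$ be the supremum, over all problems (1) and all runs, of the number of cuts that PECP generates from points of $S_R$. Let $N_{\rm all}$ be the same quantity for the all-cuts variant. Both depend on $n,\kappa,\omega,R$ and $P$. Our bounds hold whether the MILP problems are solved to optimality or only to feasibility, so they cover the solution limit strategy of [6].

The letters $c$ and $C$ denote positive constants that depend only on $\kappa$ and $\omega$ and may change from line to line. We write $A\asymp B$ if $cB\le A\le CB$.

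### 3.2. The projection step in spectral form

Put

$$
h=\frac\omega2,\qquad q=1-h,\qquad \delta=\max\{q^P,1/R\},\qquad \Lambda=\ln(2/\delta).
$$

Let $w_i$ be the contribution to $x^TQx$ of the eigenspace with nonzero eigenvalue $\lambda_i$. By (3) we have $y_j=\pi_j(Q)x$, where $\pi_j(\lambda)=\prod_{k<j}(1-t_k\lambda)$ for certain step lengths $t_k$. Define

$$
E_j=y_j^TQy_j=\sum_i w_i\pi_j(\lambda_i)^2,\qquad F_j=y_j^TQx=\sum_iw_i\pi_j(\lambda_i).
$$

Give $\lambda_i$ the probability $w_i\pi_j(\lambda_i)^2/E_j$, and let $\mu_j$ and $V_j$ be the mean and variance of this distribution. Since $\|Qy_j\|_2^2=\mu_jE_j$, we obtain

$$
t_j=\frac h{\mu_j}\Bigl(1-\frac1{E_j}\Bigr),\qquad
\frac{E_{j+1}}{E_j}=\Bigl(q+\frac h{E_j}\Bigr)^2+t_j^2V_j\ \ge\ q^2 . \tag{5}
$$

The cut at $y_j$ reads $y_j^TQx'\le(E_j+1)/2$, and its left side equals $F_j$ at $x'=x$. The ratio $E_j/F_j$ will determine the number of cuts.

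For $\omega\kappa<2$ define

$$
r(z)=\frac{\ln(1-hz)}{\ln q},\qquad a=r(1/\kappa),\qquad b=r(\kappa),\qquad
\sigma=1-\frac{(1-a)(b-1)}{b-a}. \tag{6}
$$

The function $r$ is convex and increasing on $[0,\kappa]$, with $r(0)=0$ and $r(1)=1$. Thus

$$
r(z)\le z\quad(z\le1),\qquad r(z)\ge z\quad(z\ge1). \tag{7}
$$

Since $1/(1-\sigma)=1/(1-a)+1/(b-1)$, it follows that

$$
0<\sigma\le\frac2{\kappa+1},\qquad\text{and}\qquad \sigma\to\frac2{\kappa+1}\ \text{ as }\omega\to0. \tag{8}
$$

For the all-cuts variant, write $\kappa=2^\nu\gamma$ with an integer $\nu\ge0$ and $1<\gamma\le2$, and put

$$
\sigma^*=\frac{2}{\nu+1+\gamma}. \tag{9}
$$

## 4. Upper bounds on the number of cuts

Throughout this section $\omega\kappa<2$ and $x\in S_R$. For $j<p$ we have $E_j>2$, and hence $h/(2\kappa)\le t_j\le h$. Therefore

$$
0<1-h\kappa\le1-t_j\lambda\le1-\frac h{2\kappa}\qquad(1\le\lambda\le\kappa). \tag{10}
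$$

In particular $F_j\ge E_j$. Convexity gives $g(y_{j+1})\ge(1-\omega)g(y_j)\ge0$, so $E_j\ge1$. These facts also hold for a trial point rejected by the last test in (4).

We first find how far the projections move the point.

**Lemma 4.1.** *For $0\le j\le p$ we have $E_j\asymp q^{2j}R^2$. Moreover, $\sum_{j<p}1/E_j\le C$ and $q^p\asymp\delta$.*

**Proof.** By (10), $E_j$ decreases geometrically. Since $E_j>2$ for $j<p$, the sum is bounded.

The distribution at step $j+1$ is obtained from that at step $j$ by reweighting with $\varphi(\lambda)=(1-t_j\lambda)^2$. On $[1,\kappa]$ we have $\varphi\le1$ and $\varphi'\le-c$. Hence

$$
\mu_j-\mu_{j+1}=\frac{-\operatorname{Cov}(\lambda,\varphi(\lambda))}{\mathbb E\,\varphi(\lambda)}\ge cV_j .
$$

The means lie in $[1,\kappa]$, so $\sum_{j<p}V_j\le C$. By (5), the ratio $E_{j+1}/E_j$ lies between $q^2$ and $q^2\exp(C/E_j+CV_j)$. Multiplying these ratios proves the first assertion.

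From $p\le P$ and $E_p\ge1$ we get $q^p\ge c\delta$. Conversely, if $p=P$ then $q^p\le\delta$. Otherwise either $E_p\le2$, or

$$
\varepsilon_g\ge l(x,y_{p+1})=2F_{p+1}-E_{p+1}-1\ge E_{p+1}-1\ge q^2E_p-1 .
$$

In both cases $E_p\le C$, and so $q^p\le C/R$. ∎

Next we estimate the cut that PECP adds.

**Lemma 4.2.** *We have $E_p/F_p\le C\delta^\sigma$.*

**Proof.** The polynomial $\pi_p$ is positive and nonincreasing on $[1,\kappa]$. Thus $F_p\ge\pi_p(\kappa)E_0$ and $E_p\le\pi_p(1)F_p$. Take the geometric mean of the two resulting bounds on $E_p/F_p$, with weights $\vartheta=(1-a)/(b-a)$ and $1-\vartheta$. By Lemma 4.1,

$$
\frac{E_p}{F_p}\le C\prod_{j<p}\psi(t_j),\qquad
\psi(t)=q^{2\vartheta}(1-\kappa t)^{-\vartheta}(1-t)^{1-\vartheta}.
$$

The derivative $\psi'(t)$ has the sign of $\vartheta\kappa(1-t)/(1-\kappa t)-(1-\vartheta)$, which increases with $t$. The maximum of $\psi$ on $[h/\kappa,h]$ is therefore attained at an endpoint. The endpoint values are

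$$
\psi(h/\kappa)=q^{\vartheta+(1-\vartheta)a}=q^\sigma,\qquad \psi(h)=q^{1-\vartheta(b-1)}=q^\sigma .
$$

By (5), $t_j$ is within $h/E_j$ of this interval, and $\ln\psi$ is Lipschitz on $[0,h]$. Hence $\psi(t_j)\le q^\sigma e^{C/E_j}$, and Lemma 4.1 completes the proof. ∎

An intermediate cut can be much better than the last one.

**Lemma 4.3.** *If $\omega\kappa^2<\sigma^*$, then $E_j/F_j\le C\delta^{\sigma^*-\omega\kappa^2}$ for some $j\le p$.*

**Proof.** Put $\Phi(\theta)=\sum_iw_ie^{-\lambda_i\theta}$, $\theta_j=\sum_{k<j}t_k$ and $\eta=h\kappa^2$. Lemma 4.1 gives $\theta_p\le hp\le\ln(1/\delta)+C$. We have $h\kappa\le1/2$, and $e^{-z-z^2}\le1-z\le e^{-z}$ on $[0,1/2]$. Consequently

$$
c\,\delta^{\eta}e^{-\lambda\theta_j}\le\pi_j(\lambda)\le e^{-\lambda\theta_j}\qquad(1\le\lambda\le\kappa,\ j\le p). \tag{11}
$$

Let $S$ be the minimum of $\Phi(2\theta)/\Phi(\theta)$ over $0\le\theta\le\theta_p$. The derivative of $\ln\Phi$ lies in $[-\kappa,-1]$, and consecutive $\theta_j$ differ by at most $h$. So (11) gives $E_j/F_j\le C\delta^{-\eta}S$ for some $j\le p$.

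Taking $\theta=\theta_p$ shows that $S\le e^{-\theta_p}$. Therefore

$$
\frac{\Phi(2\theta_p)}{\Phi(0)}
=\frac{\Phi(2^{-\nu}\theta_p)}{\Phi(0)}\prod_{k=0}^{\nu}\frac{\Phi(2^{1-k}\theta_p)}{\Phi(2^{-k}\theta_p)}
\ge e^{-\gamma\theta_p}S^{\nu+1}\ge S^{\nu+1+\gamma}.
$$

By (11) and Lemma 4.1, the left side is at most $C\delta^{2-2\eta}$. Thus $S\le C\delta^{(1-\eta)\sigma^*}$. The claim follows because $\sigma^*\le1$ and $2\eta=\omega\kappa^2$. ∎

To count the MILP points we need a classical type of bound for spherical codes [18,19]. We include a proof of the form used here.

**Lemma 4.4.** *Let $0<s\le1/5$ and $k=\lceil20ns^2\rceil$. If $K$ unit vectors in $\mathbb R^n$ have pairwise inner products at most $s$, then $K\le s^{-(2k+1)}$.*

**Proof.** Let $G$ be their Gram matrix. Its entrywise $k$th power is positive semidefinite with trace $K$, and its rank is at most

$$
\binom{n+k-1}{k}\le\Bigl(\frac{e(n+k)}k\Bigr)^k\le(2s)^{-2k}.
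$$

The squared Frobenius norm is at least the squared trace divided by the rank. Thus the mean of $G_{ij}^{2k}$ over all $K^2$ entries is at least $(2s)^{2k}$. By Jensen's inequality, the mean of $|G_{ij}|^{2k+1}$ is at least $(2s)^{2k+1}$.

The entrywise $(2k+1)$th power is also positive semidefinite, so the sum of its entries is nonnegative. Its positive entries therefore carry at least half of the absolute sum. This gives $(2s)^{2k+1}\le2/K+2s^{2k+1}$, which implies the claim. ∎

We can now prove the upper bounds.

**Theorem 4.5.** *If $\omega\kappa<2$, then*

$$
\ln N\le C\,(n\delta^{2\sigma}+\Lambda)\,\Lambda .
$$

*If $\omega\kappa^2<\sigma^*$, then*

$$
\ln N_{\rm all}\le C\,(n\delta^{2(\sigma^*-\omega\kappa^2)}+\Lambda)\,\Lambda .
$$

**Proof.** Each MILP point produces at most $p+1\le C\Lambda$ cuts, so it suffices to count the MILP points in $S_R$. Let $\alpha=\sigma$ or $\alpha=\sigma^*-\omega\kappa^2$, respectively. By Lemma 4.2 or 4.3, each such point $x$ has an added cut, of index $j$, with

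$$
(E_j+1)/2\le E_j\le sF_j,\qquad s=C_1\delta^\alpha,
$$

where $C_1\ge1$ is a constant. Denote the corresponding $\pi_j$ and $F_j$ by $\pi_x$ and $F_x$. Every later MILP point $x'$ satisfies

$$
x^TQ\pi_x(Q)x'\le sF_x. \tag{12}
$$

Suppose first that $s\le1/20$. Partition $[0,h]$ into intervals of length at most $cs/\Lambda$. Put two points in the same class if

- they have the same index $j$;
- their corresponding step lengths $t_0,\dots,t_{j-1}$ lie in the same intervals;
- their values $F_x$ lie between the same consecutive powers of two.

Since $j\le C\Lambda$ and $c\delta^2R^2\le F_x\le4R^2$, there are at most $\exp(C\Lambda^2)$ classes. By (10), if the constant in the interval length is small enough, the polynomials within a class agree on $[1,\kappa]$ up to a factor $e^{\pm s}$.

Fix a class and one of its polynomials $\pi$. The matrix $M=Q\pi(Q)$ is positive semidefinite of rank $n$. Let $x$ precede $x'$ in the class. Then

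$$
F_x\le\sqrt{2F_xF_{x'}}\le\sqrt2\,e^s\|x\|_M\|x'\|_M .
$$

By the Cauchy–Schwarz inequality in an eigenbasis, the left side of (12) differs from $x^TMx'$ by at most $2s\|x\|_M\|x'\|_M$. Hence

$$
x^TMx'\le(\sqrt2\,e^s+2)\,s\,\|x\|_M\|x'\|_M\le4s\,\|x\|_M\|x'\|_M .
$$

Lemma 4.4 bounds the logarithm of the class size by $C(n\delta^{2\alpha}+1)\Lambda$. Summing over the classes proves the theorem in this case.

Suppose then that $s>1/20$, so that $\delta\ge c$. We use the cut at $y_p$, which both variants add. We have $F_p-(E_p+1)/2\ge cE_p$: this follows from (10) if $p\ge1$, and from $E_0\ge4$ if $p=0$. Every later point $x'$ thus satisfies $y_p^TQ(x-x')\ge cE_p$, and so $\|x-x'\|_Q\ge c\sqrt{E_p}\ge cR$. A volume comparison in the range of $Q$ leaves room for at most $C^n$ such points in $S_R$. Since $\delta\ge c$, this is the required bound. ∎

## 5. Worst-case examples

In this section we show that the exponents cannot be improved, and that the exponential gain is lost when $\omega\kappa>2$.

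### 5.1. A family of test problems

Choose eigenvalues $\kappa\ge\lambda_1>\dots>\lambda_m\ge1$, with $m\le n$, and positive weights $w_i$ with sum $R^2$. Divide $n$ coordinates into $m$ blocks of sizes $n_i\ge n/(2m)$. For a coordinate $k$ in block $i$, put $Q_{kk}=\lambda_i$ and $d_k=\sqrt{w_i/(\lambda_in_i)}$. With this diagonal matrix $Q$, consider

$$
\begin{aligned}
\min\quad&-z_0\\
\text{subject to}\quad&x^TQx-1\le0,\\
&x_k=d_k(2z_k-z_0),\quad z_k\le z_0,\qquad k=1,\dots,n,\\
&x\in\mathbb R^n,\quad z_0,\dots,z_n\in\{0,1\}.
\end{aligned}\tag{EX}
$$

The optimum is $x=0$, $z=0$. The other MILP points are the $2^n$ points with $z_0=1$ and $x_k=\pm d_k$, all of norm $R$. The MILP bound stays at $-1$ until all of them have been cut off, so with a gap tolerance below $1$ optimality cannot be verified earlier.

These points have the same weights $w_i$, and hence the same $p$, $\pi_j$, $E_j$ and $F_j$. The projections leave the binary variables unchanged, so the examples also cover the integer-preserving option of [6].

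**Lemma 5.1.** *Let $H_j=\sum_iw_i|\pi_j(\lambda_i)|$. If $(E_j+1)/H_j\ge s$ for every index $j$ at which cuts are added, then solving (EX) takes at least $\exp(ns^2/(16m))$ cuts.*

**Proof.** Fix a cut and choose $x'$ uniformly among the $2^n$ points. Then $y_j^TQx'$ is a sum of independent signs, and the squares of their coefficients add up to

$$
\sum_i\frac{(w_i\pi_j(\lambda_i))^2}{n_i}\le\frac{2mH_j^2}{n}.
$$

By Hoeffding's inequality [20], a sum of independent signs whose squared coefficients add up to $v$ exceeds $t>0$ with probability at most $e^{-t^2/(2v)}$. Taking $t=(E_j+1)/2$ shows that each cut removes a fraction at most $\exp(-ns^2/(16m))$ of the points. ∎

### 5.2. Examples below the threshold

Let $\omega\kappa<2$. We choose the weights so that the eigenvalues dominate $E_j$ one after another, for prescribed lengths of time.

Take real breakpoints $0=u_0\le\dots\le u_{m-1}<u_m=\infty$, and let $\lambda(u)=\lambda_i$ on $[u_{i-1},u_i)$. Define

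$$
\rho_i(u)=\int_0^u r\bigl(\lambda_i/\lambda(v)\bigr)\,dv,\qquad
f_i(u)=2(u-u_{i-1})+2\rho_i(u_{i-1})-\rho_i(u).
$$

The functions $f_i$ are Lipschitz. Away from the breakpoints,

$$
f_i'(u)=2-r\bigl(\lambda_i/\lambda(u)\bigr),\qquad\text{and}\qquad f_i=\rho_i\ \text{ on }[u_{i-1},u_i]. \tag{13}
$$

**Lemma 5.2.** *There are weights with sum $R^2$ such that*

$$
E_j/F_j\asymp q^{\max_if_i(j)}\qquad(0\le j\le p).
$$

*The constants may also depend on $\lambda_1,\dots,\lambda_m$, but not on the breakpoints.*

**Proof.** Put $w_i=Wq^{2u_{i-1}-2\rho_i(u_{i-1})}$, with $W$ chosen to make the sum $R^2$. We compare

$$
T_i(j)=w_i\pi_j(\lambda_i)^2\qquad\text{with}\qquad \widehat T_i(u)=w_iq^{2\rho_i(u)} .
$$

By (7), $\rho_i'$ is at most $1-c$ before $u_{i-1}$, equals $1$ on $(u_{i-1},u_i)$, and is at least $1$ afterwards. Hence

$$
\begin{aligned}
&\widehat T_i(u)\le Wq^{2u}\ \text{ for all }u,\text{ with equality on }[u_{i-1},u_i],\\
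&\widehat T_i(u)\le Wq^{2u}e^{-c(u_{i-1}-u)}\ \text{ for }u\le u_{i-1}.
\end{aligned}\tag{14}
$$

Taking $u=0$ gives $W\asymp R^2$.

For the analysis, continue the sequence by setting $t_j=h/\mu_j$ for $j\ge p$. If $i<i'$, the ratio $T_i/T_{i'}$ is multiplied by at most $1-c$ at every step. So the largest index $i(j)$ maximizing $T_i(j)$ is nondecreasing and eventually equals $m$. For the same reason, the numbers $\min\{T_i(j)/T_{i'}(j),\,T_{i'}(j)/T_i(j)\}$ have a bounded sum over $j$. It follows that $\sum_j|\mu_j-\lambda_{i(j)}|\le C$. By (5) and Lemma 4.1,

$$
\sum_j\bigl|t_j-h/\lambda_{i(j)}\bigr|\le C .
$$

Now $\ln(1-t\lambda_i)$ is Lipschitz in $t\in[0,h]$, and $\lambda(u)$ has at most $m-1$ jumps. We therefore have the following comparison.

$(*)$ *If $\lambda_{i(k)}=\lambda(k)$ for all but a bounded number of integers $k<j$, then $\pi_j(\lambda_i)\asymp q^{\rho_i(j)}$ and $T_i(j)\asymp\widehat T_i(j)$ for all $i$.*

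For $i<m$, let $v_i$ be the first $j$ with $i(j)>i$. We prove $|v_i-u_i|\le C$ by induction on $i$. The bounds for the smaller indices make $(*)$ applicable to every $j\le\min\{u_i,v_i\}+1$.

If $v_i\le u_i$, then at $j=v_i$ some $T_{i'}$ with $i'>i$ is maximal. By $(*)$ and (14), this forces $e^{-c(u_i-v_i)}\ge c$, and so $u_i-v_i\le C$.

If $v_i>u_i$, then $(*)$ and (14) give $T_{i+1}(j)\ge c\max_{i'}T_{i'}(j)$ at $j=\lceil u_i\rceil$. After a bounded number of further steps, $T_{i+1}$ exceeds $T_1,\dots,T_i$. Thus $v_i\le u_i+C$.

This completes the induction, and $(*)$ now applies to every $j$. Hence

$$
F_j\asymp\max_iw_iq^{\rho_i(j)}\asymp R^2q^{2j-\max_if_i(j)} .
$$

Since $E_j\asymp R^2q^{2j}$, the lemma follows. ∎

Two eigenvalues suffice against the last cut. Against all cuts we use a chain of eigenvalues with ratio two.

**Theorem 5.3.** *Suppose that $\omega\kappa<2$ and $n\ge\nu+2$. For every $R\ge2$ and $P\ge0$,*

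$$
\ln N\ge c\,n\delta^{2\sigma}\qquad\text{and}\qquad\ln N_{\rm all}\ge c\,n\delta^{2\sigma^*}.
$$

*Each bound holds for every run on a suitable problem (EX).*

**Proof.** Let $\ell=\log_q\delta$, so that $|p-\ell|\le C$ by Lemma 4.1. Here $H_j=F_j$.

For the first bound take $\lambda_1=\kappa$, $\lambda_2=1$ and $u_1=\tau\ell$, where $\tau=(b-1)/(b-a)$. Then

$$
f_1(\ell)=\bigl(2-\tau-b(1-\tau)\bigr)\ell=\sigma\ell,\qquad
f_2(\ell)=(a\tau+1-\tau)\ell=\sigma\ell .
$$

Lemma 5.2 gives $E_p/F_p\ge c\delta^\sigma$, and Lemma 5.1 applies.

For the second bound take the $m=\nu+2$ eigenvalues $\kappa,2^\nu,2^{\nu-1},\dots,1$. Put $\ell_0=\ell/(\nu+1+\gamma)$ and $u_i=(\gamma+i-1)\ell_0$ for $1\le i<m$. Within $[0,\ell]$, the first eigenvalue then occupies an interval of length $\gamma\ell_0$, and each of the others an interval of length $\ell_0$. We claim that $f_i\le2\ell_0$ on $[0,\ell]$ for every $i$.

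By (7) and (13), $f_1$ starts at zero and has slope $1$ on the first interval. Its slope is at most $2-\gamma$ on the second interval and at most $0$ afterwards. Hence $f_1\le\gamma\ell_0+(2-\gamma)\ell_0=2\ell_0$.

For $i\ge2$, the function $f_i$ increases up to $\bar u=\min\{u_i,\ell\}$. On $(\bar u,\ell)$ it does not increase, because $\lambda_i/\lambda(u)\ge2$ there. By (7) and (13),

$$
f_i(\bar u)=\rho_i(\bar u)\le\int_0^{\bar u}\frac{\lambda_i}{\lambda(u)}\,du
=\ell_0\Bigl[\frac{\gamma\lambda_i}{\kappa}+\Bigl(\frac{\lambda_i}{2^\nu}+\dots+\frac12+1\Bigr)\Bigr]=2\ell_0 .
$$

This proves the claim. Since $2\ell_0=\sigma^*\ell$ and $p\le\ell+C$, Lemma 5.2 gives $E_j/F_j\ge c\delta^{\sigma^*}$ for every $j\le p$. Lemma 5.1 completes the proof. ∎

### 5.3. Examples above the threshold

When $\omega\kappa>2$, a projection can reverse a component that is small in $y_j$ but dominant in $x$. The last test in (4) then ends the procedure early.

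**Theorem 5.4.** *Suppose that $\omega\kappa>2$ and $n\ge2$. For every $R\ge2$ there is a problem (EX) on which PECP and the all-cuts variant need at least $e^{cn}$ cuts for every $P$.*

**Proof.** Take $\lambda_1=\kappa$ and $\lambda_2=1$. We first omit the factor $1-1/E_j$ in (5), which corresponds to $R=\infty$. The ratio $\zeta_j=w_1\pi_j(\kappa)^2/(w_2\pi_j(1)^2)$ then satisfies

$$
\zeta_{j+1}=\zeta_j\beta(\zeta_j)^2,\qquad
\beta(\zeta)=\frac{1-\kappa t(\zeta)}{1-t(\zeta)},\qquad
t(\zeta)=\frac{h(\zeta+1)}{\kappa\zeta+1}.
$$

The function $\beta$ is increasing. It vanishes at $\zeta_*=(h\kappa-1)/(\kappa q)>0$ and tends to $\beta_\infty=q/(1-h/\kappa)<1$. Thus $\zeta\mapsto\zeta\beta(\zeta)^2$ maps $(\zeta_*,\infty)$ onto $(0,\infty)$.

Given $J\ge1$, set $\zeta_J=\zeta_*/2$ and choose successive preimages $\zeta_{J-1},\dots,\zeta_0$ in $(\zeta_*,\infty)$. Let $w_1/w_2=\zeta_0$. Then $\chi=\pi_J(\kappa)/\pi_J(1)$ lies in $(0,\beta_\infty^J)$, and $\zeta_0=\zeta_J/\chi^2$. Consequently

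$$
F_{J+1}=w_2\,\pi_{J+1}(1)\Bigl(1+\frac{\zeta_J\,\beta(\zeta_J)}{\chi}\Bigr).
$$

Here $\pi_{J+1}(1)>0$, and $\zeta_J\beta(\zeta_J)$ is a negative number independent of $J$. We can therefore fix $J$, depending only on $\kappa$ and $\omega$, so that $F_{J+1}<0$.

Now restore the omitted factor, keeping the ratio $w_1/w_2$. The first $J+1$ step lengths are continuous functions of $1/R^2$ near zero. So there is an $R_0$ such that $F_{J+1}<0$, and hence $l(x,y_{J+1})<0$, for all $R\ge R_0$. For these $R$ the procedure stops with $p\le J$.

The Cauchy–Schwarz inequality gives $H_j\le R\sqrt{E_j}$. Together with (5), this yields

$$
\frac{E_j+1}{H_j}\ge\frac{E_j+1}{R\sqrt{E_j}}\ge\max\Bigl\{q^j,\frac2R\Bigr\}.
$$

For every $R$ and every $j\le p$, the right side is at least $\min\{q^J,2/R_0\}$. Lemma 5.1 completes the proof. ∎

### 5.4. Comparison of the methods

The theorems give a large gain over standard cuts and a large loss against supporting hyperplanes.

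**Corollary 5.5.** *Fix $\kappa>1$ and let $n\ge\max\{25,\nu+2\}$.*

1. *Let $\kappa<2$, $\omega=1$, $R=n^{1/(2\sigma)}$ and $P\ge\log_2R$. On every problem (EX) with two blocks, ECP needs at least $e^{n/32}$ cuts, while PECP needs at most $n^{C\ln n}$.*
2. *Let $R=\sqrt n$, and fix $\omega\in(0,1]$ with $\omega\kappa\ne2$. For every $P$ there is a problem (EX) on which PECP needs at least $\exp(c\,n^{(\kappa-1)/(\kappa+1)})$ cuts, and one on which the all-cuts variant needs at least $\exp(c\,n^{1-\sigma^*})$. ESH, with the centre as interior point, solves both with at most $n^{21}$ cuts.*

**Proof.** For the first part, apply Lemma 5.1 with $E_0=H_0$, and Theorem 4.5 with $\delta=1/R$.

The lower bounds in the second part follow from Theorems 5.3 and 5.4, inequality (8) and $\delta\ge n^{-1/2}$. The ESH cut from $x$ is $x^TQx'\le R$. The infeasible MILP points visited by ESH therefore have normalized pairwise $Q$-inner products at most $n^{-1/2}$, and Lemma 4.4 allows at most $n^{41/2}$ of them. ∎

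Table 1 lists some values of the exponents. A larger exponent means fewer cuts, and $0$ indicates the situation of Theorem 5.4. By Theorems 4.5 and 5.3, the two columns for damped projections are the exact suprema over $\omega\in(0,1]$ with $\omega\kappa<2$. They are approached as $\omega\to0$, which requires more projections for the same $\delta$.

**Table 1.** Exponents calculated from (6), (8) and (9).

| $\kappa$ | PECP, $\omega=1$ | Damped, last cut | Damped, all cuts |
|---|---|---|---|
| 1.25 | 0.839 | 0.889 | 0.889 |
| 1.5 | 0.707 | 0.800 | 0.800 |
| 1.9 | 0.521 | 0.690 | 0.690 |
| 4 | 0 | 0.400 | 0.500 |
| 16 | 0 | 0.118 | 0.333 |
| 1024 | 0 | 0.002 | 0.167 |

For $\omega=1$ the exponent tends to $\log_2(4/3)\approx0.415$ as $\kappa$ increases to $2$. The loss at the threshold is thus a jump.

## 6. Conclusions

For one ellipsoidal constraint with bounded condition number, we have found the exponent that governs the number of cuts PECP spends at a given distance from the feasible region. The original projections can reduce an exponential count to a quasi-polynomial one if $\kappa<2$, and in the worst case they cannot if $\kappa>2$. Damping restores the gain for every fixed $\kappa$, with limiting exponent $2/(\kappa+1)$. Keeping the intermediate cuts, which needs no additional function evaluations, improves the limit to order $1/\log\kappa$. Neither modification matches supporting hyperplanes generated from the centre.

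The bounds on $\ln N$ still differ by a factor $\Lambda$ and an additive term $\Lambda^2$, and the case $\omega\kappa=2$ has not been treated. The results concern cuts in the original variables, and the upper bounds are not claimed for several or nonquadratic constraints.
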